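\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\ca}{\mathcal{C}}
\newcommand{\xa}{\mathcal{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\dn}{\Delta_n}
\newcommand{\ep}{\varepsilon}
\newcommand{\tI}{\widetilde I_n}
\newcommand{\OP}{O_{\PP}}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Hiding a Brownian factor in the leverage: lower bounds for testing
the rank of the volatility process}
\author{Claude}
\date{Autonomous unpublished manuscript}
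\maketitle

\begin{abstract}
The rank test of Jacod and Podolskij assumes that the drift, the volatility
and the volatility of volatility are It\^o semimartingales. We determine what
is lost when the resulting smoothness is reduced. Our main example is a
martingale of rank one, with a martingale volatility, whose values on a grid of
mesh $\dn$ have exactly the law of a full rank diffusion with a small
additional factor. The factor is replaced by a weak leverage effect. Now let
the volatility of volatility, the drift and the non-martingale part of the
volatility be H\"older in $L^p$, for a large $p$, with exponents $\alpha$,
$\beta$ and $1/2+\eta$, where $\alpha,\beta,\eta\in[0,1/2]$. For equidistant
observations without noise in dimension $d$, and $1\leq r<d$, we prove that
the minimax rate for testing that the rank is at most $r$ equals
$\dn^{1+\min(\alpha,\beta,\eta)}$. Separation is measured by the integrated
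principal minors of order $r+1$ of the diffusion matrix. Finally, for a rough
volatility of volatility in dimension two, we prove a version of the lower
bound in which the null process does not depend on the grid.
\end{abstract}

\section{Introduction}

High frequency data are widely used to decide how many sources of randomness
a multivariate model should contain. For a continuous It\^o semimartingale
\begin{equation}\label{eq-intro}
dX_t=b_t\,dt+\sigma_t\,d\bW_t
\end{equation}
this number is the maximal rank of $c_t=\sigma_t\sigma_t^*$. It can be read
off a continuously recorded path. If $X$ is only seen at the times $i\dn$, a
weak additional factor may be confused with the motion of the coefficients
between two observations. This paper is concerned with the size of the factors
for which such a confusion is unavoidable.

Inference on the rank was initiated by Jacod, Lejay and Talay \cite{JLT}.
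Jacod and Podolskij \cite{JP} obtained tests for any prescribed value of the
maximal rank, by comparing determinants of randomly perturbed increments at
two frequencies; see \cite{FP} for noisy data. Their central limit theorem
rests on an Assumption (H), under which $b$, $\sigma$ and the volatility $v$
of $\sigma$ are all continuous It\^o semimartingales. They point out that
this is more than the usual limit theory requires, and they use it to control
a second order expansion. One may ask whether a better test would be equally
sensitive without it.

The closest lower bounds that we know of are those of Rei\ss\ and Winkelmann
\cite{RW}. For a deterministic $s$-H\"older function $c$, $s\leq1$, and no
drift, they show that the $(r+1)$st eigenvalue can be detected at the optimal
rate $\dn^{s}$, or $\dn^{2s}$ under a spectral gap. A volatility with a
Brownian component has $s\leq1/2$, so these rates stop at $\dn$, and they do
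not involve the regularity of $v$ or $b$. Steck \cite{S} adds an adapted
drift which is $\beta$-H\"older in $L^4$ and keeps the volatility
deterministic. The drift enters the bounds there through a term
$\dn h^{2\beta}$, where $h\geq\dn$ is a block length.

We treat the whole range between $\dn$ and $\dn^{3/2}$. Write
$\sigma=A+\int v\,d\bW$, and let $v$, $b$, $A$ be H\"older in $L^p$, for a
large $p$, with exponents $\alpha$, $\beta$, $1/2+\eta$, where
$\alpha,\beta,\eta\in[0,1/2]$. For $1\leq r<d$, and with the distance to rank
$r$ proposed in \cite{JLT}, we show that the minimax separation rate is
\[
\dn^{1+\min(\alpha,\beta,\eta)} .
\]
After localization, (H) gives $\alpha=\beta=\eta=1/2$. Thus each of the three
exponents supplied by (H) is critical. If one of them is lowered, every test
loses a power of $\dn$. On the other hand, we shall see that additional
smoothness brings no gain.

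The lower bound comes from an exact identity in law. We construct rank one
processes whose observations have the same distribution as those of a full
rank diffusion with $\det c_t=\delta\dn$. They differ from a fixed smooth
model, in any one of $v$, $b$ or $A$, by a perturbation of relative size
$\delta$, although the noise which they imitate has relative size
$\sqrt\delta$. The most delicate case is that of $v$. There both $X$ and
$\sigma$ have to remain martingales, and the work is done by a small
correlation between them, that is, by leverage. The idea of matching prescribed
laws by a different process goes back to the mimicking theorems
\cite{Gy,BS}; see also \cite{RSW}. The steering of a Gaussian covariance by
linear feedback is known from control theory \cite{CGP}. Here the covariance
is a conditional one, given the path of a Brownian motion, and it has to be
steered to its target for almost every such path without anticipation.

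Section \ref{sec2} contains the model, the assumptions and the statistic used
for the upper bound. The identity in law and the minimax rate are stated in
Section \ref{sec3}. Section \ref{sec4} gives a lower bound for tests whose
level is only controlled for each fixed process, as in \cite{JP}. The proofs
are collected in Section \ref{sec5}.

\section{Model, assumptions and a hidden factor}\label{sec2}

\subsection{The testing problem}

We fix integers $1\leq r<d<q$ and put $m=r+1$. On a filtered probability
space carrying a $q$-dimensional Brownian motion $\bW$, we consider
\begin{equation}\label{model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,d\bW_s,\qquad
\sigma_t=A_t+\int_0^tv_s\,d\bW_s,\qquad t\in[0,1].
\end{equation}
Here $b$ and $v$ are progressively measurable, with values in $\R^d$ and
$\R^{d\times q\times q}$, and $A$ is continuous, adapted and
$\R^{d\times q}$-valued. We observe $(X_{i\dn})_{0\leq i\leq n}$ with
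$\dn=1/n$. The intervals $[(i-1)\dn,i\dn]$ are called \emph{cells}, and
$\Delta_i^nX=X_{i\dn}-X_{(i-1)\dn}$. We write $|\cdot|$ for Euclidean norms
and $\|\cdot\|_p$ for the norm of $L^p(\PP)$.

Let $\det(m;c)$ be the sum of the principal $m\times m$ minors of $c$.
Following \cite{JLT}, we measure the distance to rank $r$ by
\begin{equation}\label{defI}
I=\int_0^1\det(m;c_t)\,dt .
\end{equation}
Up to constants depending on $d$, the integrand is the product of the $m$
largest eigenvalues of $c_t$. Since $c$ is continuous, $I=0$ if and only if
${\rm rank}(c_t)\leq r$ for all $t$.

A test $\varphi_n=\varphi_n(X)$ is a measurable function of the observations
with values in $[0,1]$, interpreted as the probability of rejection. This
covers tests that use simulated random variables. For a class $\ca$ of
processes, the minimax risk at separation $\ep>0$ is
\begin{equation}\label{risk}
\mathcal R_n(\ca,\ep)=\inf_{\varphi_n}\Big\{
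\sup_{X\in\ca}\E\big(\varphi_n1_{\{I=0\}}\big)+
\sup_{X\in\ca}\E\big((1-\varphi_n)1_{\{I\geq\ep\}}\big)\Big\}\leq1 .
\end{equation}

\subsection{A factor hidden behind the L\'evy area}

Let $W,B,W'$ be independent scalar Brownian motions. Our basic alternative is
the two-dimensional process
\begin{equation}\label{defY}
Y^\ep_t=\Big(W_t,\ \int_0^tB_s\,dW_s+\sqrt\ep\,W'_t\Big),\qquad
c_t=\begin{pmatrix}1&B_t\\B_t&B_t^2+\ep\end{pmatrix},\qquad\det c_t=\ep .
\end{equation}
Its coefficients $A$, $v$ and $b$ are constant. For $\ep=0$ this is the
example of Clark and Cameron \cite{CC}. We shall imitate $Y^\ep$ by processes
of the form
\begin{equation}\label{rankone}
X_t=\Big(W_t,\ \int_0^t\mu_s\,ds+\int_0^t\Theta_s\,dW_s\Big),\qquad
\Theta_t=\int_0^ta_s\,ds+\int_0^t\nu_s\,dB_s+\int_0^t\rho_s\,dW_s .
\end{equation}
These have rank one at all times, and $\rho$ is their leverage.

To see why this may be possible, rescale a cell to $[0,1]$ and put
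$\delta=\ep/\dn$. Given $W$, the pair $(B_1,\int_0^1B\,dW)$ is Gaussian, and
its covariance is invertible because of the L\'evy area. The additional factor
only adds $\delta$ to the second diagonal entry. An independent disturbance
needs amplitude $\sqrt\delta$ to produce this effect. A disturbance which is
correlated with the area already accumulated in the cell needs only amplitude
$\delta$. We shall choose it so that nothing else is changed at the end of the
cell.

\subsection{Regularity classes and a test statistic}

For a process $y$ and $s\geq0$ we set
\[
|y|_{s,p}=\sup_{t\leq1}\|y_t\|_p+\sup_{0\leq t<t'\leq1}
\frac{\|y_{t'}-y_t\|_p}{(t'-t)^s}.
\]

\noindent\textbf{The class $\ca(\alpha,\beta,\eta)$:} Fix $L>0$ and
$p\geq16d$. For $\alpha,\beta,\eta\in[0,1/2]$, this class consists of all
processes \eqref{model}, on any filtered space, such that
\begin{equation}\label{class}
|v|_{\alpha,p}\leq L,\qquad|b|_{\beta,p}\leq L,\qquad
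|A|_{1/2+\eta,p}\leq L .
\end{equation}
No spectral gap is assumed, and the rank may be random and vary in time.\qed

\medskip
Assumption (H) of \cite{JP} asks that $A$ be absolutely continuous with a
c\`adl\`ag derivative, and that $b$ and $v$ be continuous It\^o
semimartingales with locally bounded drifts and c\`adl\`ag volatilities.
When all these processes are bounded, which is the case after localization,
$X$ belongs to $\ca(1/2,1/2,1/2)$ for some $L$.

For the upper bound, let $\widetilde\sigma$ be a fixed $d\times d$ matrix,
which may be $0$, and let $\widetilde W$ be a $d$-dimensional Brownian motion
independent of everything else. Put $\ell_n=2m\dn$, $N_n=[1/\ell_n]$ and
$t_i=i\ell_n$. For $\kappa=1,2$ let $h=\kappa\dn$ and
$Z^{n,\kappa}=X+\sqrt h\,\widetilde\sigma\widetilde W$, and define
\begin{equation}\label{stat}
\omega_i^\kappa=\bigwedge_{j=1}^m
\frac{Z^{n,\kappa}_{t_i+jh}-Z^{n,\kappa}_{t_i+(j-1)h}}{\sqrt h},\qquad
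S^{n,\kappa}=\ell_n\sum_{i=0}^{N_n-1}|\omega_i^\kappa|^2,\qquad
T_n=\frac{2S^{n,1}-S^{n,2}}{m!}.
\end{equation}
Here $x_1\wedge\dots\wedge x_m$ is the vector of all $m\times m$ minors of
the matrix with columns $x_1,\dots,x_m$. When $m=d$ and $\widetilde\sigma$ is
invertible, $S^{n,1}$ and $S^{n,2}$ are the two statistics of \cite{JP}.

\section{The identity in law and the optimal rate}\label{sec3}

\subsection{Exact imitation of an additional factor}

Our main result is the following construction.

\begin{theo}\label{T1}
There are constants $\delta_0\in(0,1]$ and $K_p$, $p\geq2$, with the following
property. Let $n\geq1$, $0<\delta\leq\delta_0$ and $\ep=\delta\dn$. In each of
the three cases below there is a process $X$ of the form \eqref{rankone} such
that
\begin{equation}\label{law}
\big(X_{i\dn},\Theta_{i\dn}\big)_{0\leq i\leq n}\ \stackrel{\mathcal L}{=}\
\big(Y^\ep_{i\dn},B_{i\dn}\big)_{0\leq i\leq n},
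\end{equation}
and such that the stated bound holds for all $p\geq2$ and $\gamma\in[0,1/2]$.

\smallskip
{\rm a)} (Leverage.) $\mu=a=0$, and
$|\nu-1|_{\gamma,p}+|\rho|_{\gamma,p}\leq K_p\,\delta\dn^{-\gamma}$.

\smallskip
{\rm b)} (Drift.) $a=\rho=0$, $\nu=1$, and
$|\mu|_{\gamma,p}\leq K_p\,\delta\dn^{-\gamma}$.

\smallskip
{\rm c)} (Drift of the volatility.) $\mu=\rho=0$, $\nu=1$, and
$|\int_0^\cdot a_s\,ds|_{1/2+\gamma,p}\leq K_p\,\delta\dn^{-\gamma}$.

\smallskip\noindent
In cases {\rm a)} and {\rm b)} the process $X$ satisfies {\rm (H)}, and
\eqref{law} holds jointly with the whole path of $W$.
\end{theo}

In case a) both $X$ and its volatility are martingales. The ranks one and two
cannot be told apart even by an observer who records the first coordinate
continuously and is also given $\Theta$ at the sampling times.

\begin{rem}\rm
In cases a) and b), $X$ is a functional of $(W,B)$. We may apply it to
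$(W,B^j)$ for independent Brownian motions $B^1,\dots,B^{d-1}$. The resulting
second coordinates are independent given $W$. Hence a process of rank one in
$\R^d$ has the same law on the grid as a process of full rank $d$, with
$\det c_t=\ep^{d-1}$.\qed
\end{rem}

\subsection{The minimax rate}

The next result shows that Theorem \ref{T1} hides as much as can be hidden.

\begin{theo}\label{T2}
Let $\gamma=\min(\alpha,\beta,\eta)$. For every $\tau>0$ there are $K_\tau$
and $n_\tau$ such that, for all $n\geq n_\tau$ and all
$X\in\ca(\alpha,\beta,\eta)$,
\begin{equation}\label{upper}
\PP\big(|T_n-I|>\tau I+K_\tau\dn^{1+\gamma}\big)\leq\tau .
\end{equation}
\end{theo}

Together the two theorems give the separation rate, with no logarithmic gap.

\begin{theo}\label{T3}
Let $1\leq r<d<q$, $L>0$, $p\geq16d$ and $\alpha,\beta,\eta\in[0,1/2]$. Put
$\ca=\ca(\alpha,\beta,\eta)$ and $\gamma=\min(\alpha,\beta,\eta)$. There is a
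constant $c_0>0$ such that
\begin{equation}\label{rate}
\mathcal R_n\big(\ca,c_0\dn^{1+\gamma}\big)=1\quad\text{for all }n\geq1,
\qquad
\lim_{C\to\infty}\ \limsup_{n\to\infty}\
\mathcal R_n\big(\ca,C\dn^{1+\gamma}\big)=0 .
\end{equation}
The first assertion remains true if two of the processes $v,b,A$ are required
to be constant, provided the third one is a process whose parameter attains the
minimum $\gamma$. It also remains true if the $r$th eigenvalue of $c_t$ is
required to stay above a sufficiently small positive constant.
\end{theo}

For example, suppose that $X$ and $\sigma$ are known to be martingales, and that
only the $p$th moment of $v$ is known to be bounded. Then no test does better
than tossing a coin at separation $c_0\dn$. The smoothness of $v$ given by
(H) improves the rate to $\dn^{3/2}$.

\begin{rem}\rm
a) Let $\lambda_j(c)$ be the $j$th largest eigenvalue of $c$. If
$\lambda_r(c_t)\geq\underline\lambda>0$ for all $t$, then
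$I\geq\underline\lambda^r\int_0^1\lambda_{r+1}(c_t)\,dt$. For such
alternatives the upper bound therefore also applies to the separation measure
of \cite{RW}. In \eqref{defY} the smaller eigenvalue lies between
$\ep/(1+B_t^2+\ep)$ and $\ep$, so the hidden eigenvalue has the same order as
$I$.

b) The classes are defined through moments, and we do not claim the exact rate
for pathwise H\"older balls. However, if $\delta=\delta_0\dn^\gamma$, then
Kolmogorov's criterion shows that the perturbations in cases a) and b) of
Theorem \ref{T1} tend to $0$ in probability in every pathwise H\"older norm of
order less than $\gamma$.

c) The test which attains the rate compares $T_n$ with a threshold depending
on $L$ and $\gamma$. We do not address sharp constants, or the case $r=0$.\qed
\end{rem}

\subsection{The role of the leverage}

One may wonder whether $\rho$ is needed in Theorem \ref{T1}\,a), or whether an
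irregular $\nu$ would be enough. Write $\Delta_i^nX=(x_i,y_i)$ for a
two-dimensional $X$, and for $n\geq3$ set
\[
\widehat\ep_n=\frac1{[n/3]}\sum_{j=1}^{[n/3]}\zeta_{3j-1},\qquad
\zeta_i=\dn^{-3}\,x_{i-1}x_{i+1}\,(x_{i-1}y_i-y_{i-1}x_i)\,
(x_{i+1}y_i-y_{i+1}x_i).
\]

\begin{prop}\label{P1}
{\rm a)} Let $X=(W,\int\Theta\,dW+\sqrt\ep\,W')$ with $\Theta=\int\nu\,dB$,
where $(W,B,W')$ is a Brownian motion for the underlying filtration and $\nu$
is progressively measurable with $\sup_t\|\nu_t\|_8\leq L$. Then
$\E(\widehat\ep_n)=\ep$ and
$\|\widehat\ep_n-\ep\|_2\leq K\sqrt{\dn}\,(\dn+\ep)$, where $K$ depends only
on $L$.

{\rm b)} The Kullback--Leibler divergence of the law of
$(Y^\ep_{i\dn})_{i\leq n}$ from that of $(Y^0_{i\dn})_{i\leq n}$ is at most
$K\ep^2\dn^{-3}$, for a universal constant $K$.
\end{prop}

So in this family without leverage the boundary is $\dn^{3/2}$, however
irregular $\nu$ may be. If a leverage with an arbitrarily small fixed bound in
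$L^p$ is allowed, a factor with $\ep$ of order $\dn$ can be hidden. Part b)
also shows that no further smoothness of $A$, $v$ and $b$ can improve on
$\dn^{3/2}$, since these coefficients are constant for $Y^\ep$.

\section{A lower bound for a fixed process}\label{sec4}

The null processes in Theorem \ref{T1} change with $n$, whereas the level of
the tests in \cite{JP} is defined for each fixed process. We now show that this
weaker notion of level does not remove the obstruction. We take $d=2$ and
$r=1$.

Let $\xa_\alpha$ be the set of processes \eqref{rankone} with $\mu=a=0$, with
$\nu$ and $\rho$ continuous, and with
$|\nu|_{\alpha,p}+|\rho|_{\alpha,p}<\infty$ for all $p$. Let $\xa_{\rm H}$ be
the set of members of $\xa_{1/2}$ which satisfy (H). For $X\in\xa_{\rm H}$ and
a non-random function $g\in C^\infty([0,1])$, $g\not\equiv0$, consider the local
alternatives
\begin{equation}\label{local}
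X^{n,g}_t=X_t+\dn^{(1+\alpha)/2}\Big(0,\int_0^tg(s)\,dW'_s\Big),
\end{equation}
where $W'$ is independent of $X$ and its coefficients. They satisfy (H) and have
maximal rank two.

\begin{theo}\label{T4}
Let $\alpha\in(0,1/2)$ and $\pi\in[0,1]$. Let $(\varphi_n)$ be any sequence of
tests such that $\limsup_n\E\,\varphi_n(X^{n,g})\geq\pi$ for all
$X\in\xa_{\rm H}$ and all $g$ as above. Then there is a rank one process
$X\in\xa_\alpha$, not depending on $n$, such that
$\limsup_n\E\,\varphi_n(X)\geq\pi$.
\end{theo}

We apply this to the test of \cite{JP}. For $d=2$ and an invertible
$\widetilde\sigma$, it rejects the hypothesis of maximal rank one when
\begin{equation}\label{JPtest}
|\widehat R_n-1|>z\sqrt{\dn V_n},
\end{equation}
where $z>0$ is a normal quantile and
\[
\widehat R_n=2-\log_2\frac{S^{n,2}}{S^{n,1}},\qquad
V_n=\frac{16\dn}{(S^{n,1}\log2)^2}\sum_{i=0}^{N_n-1}
\Big(|\omega_i^1|^2-\frac{S^{n,1}}{S^{n,2}}\,|\omega_i^2|^2\Big)^2 .
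\]

\begin{cor}\label{C1}
For every $\alpha\in(0,1/2)$, every invertible $\widetilde\sigma$ and every
$z>0$, there is a process $X\in\xa_\alpha$ for which the probability of the
false rejection \eqref{JPtest} tends to $1$ along a subsequence.
\end{cor}

This process has no drift, constant rank and a martingale volatility. Its
volatility of volatility has H\"older paths of every order less than $\alpha$.
Hence the condition on $v$ in (H) cannot be replaced by H\"older continuity of
any fixed order below $1/2$. By Theorem \ref{T4}, no change of the test can
repair this while keeping its power against \eqref{local}.

\section{Proofs}\label{sec5}

We begin with an outline. Subsection \ref{s51} collects two facts on linear
equations which are Gaussian given $W$. In Subsection \ref{s52} we carry out
the construction on one rescaled cell, which is the central step, and in
Subsection \ref{s53} we join the cells. Subsection \ref{s54} contains the upper
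bound. It uses the expansion and the parity argument of \cite{JP}, with errors
that are now bounded in terms of $I$ itself. The remaining results are proved in
Subsections \ref{s55} to \ref{s57}.

Constants are denoted by $K$ or $K_p$ and may change from line to line. They
never depend on $n$, on $\delta$, or on the particular member of a class
$\ca(\alpha,\beta,\eta)$.

\subsection{Conditionally Gaussian equations.}\label{s51}

Let $e_1,e_2$ be the canonical basis of $\R^2$ and put $J=e_2e_1^*$.

\begin{lem}\label{L1}
Let $F,D$ (with values in $\R^{2\times2}$) and $\nu$ (real) be continuous
processes adapted to the filtration of $W$. Let $\xi$ solve
\begin{equation}\label{linear}
d\xi_t=F_t\xi_t\,dW_t+D_t\xi_t\,dt+\nu_te_1\,dB_t,\qquad\xi_0=0 .
\end{equation}
Given the whole path of $W$, the vector $\xi_t$ is centered Gaussian. Its
covariance $C_t$ is the unique solution of
\begin{equation}\label{cov}
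dC=(FC+CF^*)\,dW+\big(FCF^*+DC+CD^*+\nu^2e_1e_1^*\big)\,dt,\qquad C_0=0 .
\end{equation}
\end{lem}

\pf Both equations are linear with locally bounded coefficients, so they have
unique strong solutions. Let $\Phi$ solve $d\Phi=F\Phi\,dW+D\Phi\,dt$, starting
at the identity. It is invertible and adapted to $W$. Since $[\Phi,B]=0$, we have
$\xi_t=\Phi_t\int_0^t\nu_s\Phi_s^{-1}e_1\,dB_s$. As $B$ is independent of $W$,
this vector is conditionally centered Gaussian with covariance
\[
\Phi_t\Big(\int_0^t\nu_s^2\,\Phi_s^{-1}e_1e_1^*(\Phi_s^{-1})^*\,ds\Big)\Phi_t^*.
\]
By It\^o's formula this matrix satisfies \eqref{cov}.\qed

\medskip
The choice $F=J$, $D=0$, $\nu=1$ gives $\xi_t=(B_t,\int_0^tB\,dW)^*$. We denote
its conditional covariance by $C^0_t$, so that
\begin{equation}\label{cov0}
dC^0=(JC^0+C^0J^*)\,dW+(JC^0J^*+e_1e_1^*)\,dt .
\end{equation}

\begin{lem}\label{L2}
Almost surely $C^0_t$ is invertible for all $t>0$. For every $p$, the norms
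$\|C^0_t\|_p$ and $\|(C^0_t)^{-1}\|_p$ are bounded on $[1/4,1]$.
\end{lem}

\pf Since $\int_0^tB\,dW=\int_0^t(W_t-W_s)\,dB_s$, we have
\[
C^0_t=\int_0^t\begin{pmatrix}1&W_t-W_s\\W_t-W_s&(W_t-W_s)^2\end{pmatrix}ds,
\qquad\det C^0_t=tQ_t,\qquad Q_t=\min_{x\in\R}\int_0^t(W_s-x)^2ds .
\]
The trace of $C^0_t$ has bounded moments of all orders. Moreover $Q_t>0$ for all
$t>0$, and $Q_t$ has the law of $t^2Q_1$. Expanding $W$ in the cosine basis
gives
\[
Q_1=\sum_{k\geq1}(\pi k)^{-2}\Big(\int_0^1\sqrt2\sin(\pi ks)\,dW_s\Big)^2 .
\]
Thus for every $k$ the variable $(\pi k)^2Q_1$ dominates a $\chi^2$ variable with
$k$ degrees of freedom. Hence $Q_1$ has negative moments of all orders.\qed

\subsection{The construction on one cell.}\label{s52}

Fix a nondecreasing $C^\infty$ function $\psi$ on $\R$ which equals $0$ on
$(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $K_0=\sup|\psi''|$. Since
$0\leq\psi(t+x)\leq\psi(t)+x\psi'(t)+K_0x^2/2$ for all $x$, we have
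$\psi'^2\leq2K_0\psi$. Put $\delta_0=\min(1,1/(6K_0))$. For
$0\leq\delta\leq\delta_0$ define
\begin{equation}\label{GU}
G=\delta\psi,\qquad U=G'=\delta\psi',\qquad\text{so that}\qquad
U^2\leq2K_0\delta\,G,\qquad|U'|\leq K_0\delta .
\end{equation}
Below, $N'$ and $N''$ are independent standard normal variables, independent of
$(W,B)$.

\begin{lem}\label{L3}
Let $0\leq\delta\leq\delta_0$. In each of the following cases there is a
solution on $[0,1]$ of
\begin{equation}\label{cell}
d\theta_t=a_t\,dt+\nu_t\,dB_t+\rho_t\,dW_t,\qquad
dz_t=\mu_t\,dt+\theta_t\,dW_t,\qquad\theta_0=z_0=0,
\end{equation}
such that
\begin{equation}\label{celllaw}
(W_1,\theta_1,z_1)\ \stackrel{\mathcal L}{=}\
\Big(W_1,\ B_1,\ \int_0^1B\,dW+\sqrt\delta\,N''\Big).
\end{equation}

{\rm a)} $\mu=a=0$. Each of $y=\rho$ and $y=\nu-1$ is adapted to $(W,B)$, is an
It\^o process with continuous coefficients, vanishes outside $[1/3,2/3]$, and
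satisfies $|y|_{1/2,p}\leq K_p\delta$ for all $p\geq2$.

{\rm b)} $a=\rho=0$, $\nu=1$, and $y=\mu$ has the properties listed in {\rm a)}.

{\rm c)} $\mu=\rho=0$, $\nu=1$, $\E\int_0^1a_t\,dt=0$, and
$\|a_t\|_p\leq K_p\delta$ for almost all $t$ and all $p\geq2$.

\noindent
In cases {\rm a)} and {\rm b)}, $W_1$ may be replaced in \eqref{celllaw} by the
whole path of $W$.
\end{lem}

\pf \textbf{1) The law in case a).} We prescribe the conditional covariance
first, and then choose the coefficients. Set
\begin{equation}\label{steer}
C_t=C^0_t+U(t)\,e_1e_1^*+G(t)\,e_2e_2^*,\qquad
k_t=-U(t)\,C_t^{-1}e_2,\qquad
\nu_t^2=1+U'(t)-k_t^*C_tk_t,
\end{equation}
with $k_0=0$. These processes are continuous and adapted to $W$.

We check that the last expression is positive. Let $x=e_2^*C_t^{-1}e_2$. From
$C_t\geq G(t)e_2e_2^*$ we get $x=(C_t^{-1}e_2)^*C_t(C_t^{-1}e_2)\geq G(t)x^2$,
that is $G(t)x\leq1$. By \eqref{GU} it follows that
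$k_t^*C_tk_t=U(t)^2x\leq2K_0\delta$. Hence
\begin{equation}\label{nubound}
|\nu_t^2-1|\leq3K_0\delta\leq1/2,
\end{equation}
and we take for $\nu$ the positive square root.

Let $\xi=(\theta,z)^*$ solve \eqref{linear} with $F=J+e_1k^*$, $D=0$ and this
$\nu$. This is \eqref{cell} with $\mu=a=0$ and $\rho=k^*\xi$. Since $Ck=-Ue_2$,
$Je_1=e_2$ and $Je_2=0$, we obtain
\[
FC=JC^0+U\,(e_2e_1^*-e_1e_2^*),\qquad
FCF^*=JC^0J^*+U\,e_2e_2^*+(k^*Ck)\,e_1e_1^* .
\]
The second term of $FC$ is antisymmetric, so $FC+CF^*=JC^0+C^0J^*$. By
\eqref{cov0} and the definition of $\nu$, the right side of \eqref{cov} is
therefore
\[
dC^0+\big(U'\,e_1e_1^*+U\,e_2e_2^*\big)\,dt .
\]
This equals $dC$, because $G'=U$. By Lemma \ref{L1}, $\xi_t$ is
$\mathcal N(0,C_t)$ given $W$. Since $C_1=C^0_1+\delta e_2e_2^*$, we get
\eqref{celllaw} jointly with the path of $W$.

\step{2) The law in case b).} Now set
\[
C_t=C^0_t+G(t)\,e_2e_2^*,\qquad k_t=\tfrac12U(t)\,C_t^{-1}e_2,\qquad
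F=J,\qquad D=e_2k^*,\qquad\nu=1 .
\]
Then \eqref{linear} is \eqref{cell} with $a=\rho=0$ and $\mu=k^*\xi$. We have
$JC=JC^0$ and $DC+CD^*=Ue_2e_2^*$. So $C$ solves \eqref{cov}, and we conclude as
before.

\step{3) The estimates in cases a) and b).} In both cases $C_t\geq C^0_t$, and
$\xi_t$ is conditionally $\mathcal N(0,C_t)$. By Lemma \ref{L2}, all moments of
$C_t$, $C_t^{-1}$ and $\xi_t$ are bounded uniformly in $t\in[1/4,1]$ and
$\delta\leq\delta_0$. Consider
\[
y'=\psi'\,e_2^*C^{-1}\xi,\qquad y''=\psi''-\delta\,\psi'^2\,e_2^*C^{-1}e_2 .
\]
These processes vanish outside $[1/3,2/3]$. Apply It\^o's formula on $[1/4,1]$,
using \eqref{linear} and \eqref{cov}. It shows that $y'$ and $y''$ are It\^o
processes whose coefficients are fixed polynomials in $\delta$, $\nu$, the
derivatives of $\psi$ and the entries of $C$, $C^{-1}$, $\xi$. These coefficients
are continuous and have uniformly bounded moments. The
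Burkholder--Davis--Gundy inequality gives $|y'|_{1/2,p}+|y''|_{1/2,p}\leq K_p$.

In case a) we have $\rho=-\delta y'$ and $\nu=\sqrt{1+\delta y''}$, where the
argument of the root stays in $[1/2,3/2]$ by \eqref{nubound}. In case b) we have
$\mu=\delta y'/2$. This proves the claims in both cases.

\step{4) A Fokker--Planck equation for case c).} We shall realize the
one-dimensional time marginals of case a) by means of a drift. They are the laws
of
\[
\Xi_t=\Big(W_t,\ B_t+\sqrt{U(t)}\,N',\ \int_0^tB\,dW+\sqrt{G(t)}\,N''\Big).
\]
Denote the coordinates of $\R^3$ by $(x,\theta,z)$, and partial derivatives by
subscripts. For $f\in C_c^\infty(\R^3)$, It\^o's formula and the heat equation
give
\[
\frac d{dt}\,\E f(\Xi_t)=\frac12\,\E\Big(\big[f_{xx}+2B_tf_{xz}+B_t^2f_{zz}
+(1+U')f_{\theta\theta}+Uf_{zz}\big](\Xi_t)\Big).
\]
For $\chi\in C_c^\infty(\R^3)$, Gaussian integration by parts in $N'$ yields
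\begin{align*}
\E\big(B_t\,\chi(\Xi_t)\big)&=\E\big([\theta\chi-U\chi_\theta](\Xi_t)\big),\\
\E\big(B_t^2\,\chi(\Xi_t)\big)&=\E\big([\theta^2\chi-U\chi-2U\theta\chi_\theta
+U^2\chi_{\theta\theta}](\Xi_t)\big).
\end{align*}
We use these with $\chi=f_{xz}$ and $\chi=f_{zz}$. The two terms $Uf_{zz}$
cancel, and every remaining correction contains a derivative in $\theta$:
\begin{equation}\label{FP1}
\frac d{dt}\,\E f(\Xi_t)=\E\big([\mathcal Af+\mathcal D_tf_\theta](\Xi_t)\big),
\end{equation}
where
\[
\mathcal A=\tfrac12(\partial_x+\theta\partial_z)^2+\tfrac12\partial_\theta^2,
\qquad
\mathcal D_t\chi=\tfrac12U'\chi_\theta-U\chi_{xz}-U(\theta\chi)_{zz}
+\tfrac12U^2\chi_{\theta zz}.
\]

The process $\Xi^0_t=(W_t,B_t,\int_0^tB\,dW)$ is the diffusion driven by the
affine vector fields $\partial_x+\theta\partial_z$ and $\partial_\theta$.
Together with their bracket they span $\R^3$. By the probabilistic form of
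H\"ormander's theorem, the inverse of the Malliavin matrix of $\Xi^0_1$ has
moments of all orders \cite[Section 2.3]{N}. Hence for every multi-index $j$
there is $H_{j}\in\bigcap_pL^p$ with
$\E(\partial^j\chi(\Xi^0_1))=\E(\chi(\Xi^0_1)H_{j})$ for all
$\chi\in C_c^\infty(\R^3)$ \cite[Proposition 2.1.4]{N}. After conditioning, we
may take $H_j$ to be a function of $\Xi^0_1$. Brownian scaling then gives
jointly measurable weights $H_{j,t}$ for $\Xi^0_t$, with moments bounded on
$[1/3,2/3]$. The same weights work for $\Xi_t$, which is an independent
translate of $\Xi^0_t$.

Let $\Xi^{(2)}_t$ be the second coordinate of $\Xi_t$. We have shown that
$\E(\mathcal D_t\chi(\Xi_t))=\E(\chi(\Xi_t)\,\bar a_t)$, where
\[
\bar a_t=\tfrac12U'H_{\theta,t}-UH_{xz,t}-U\,\Xi^{(2)}_tH_{zz,t}
+\tfrac12U^2H_{\theta zz,t},\qquad\|\bar a_t\|_p\leq K_p\delta,
\]
and $\bar a_t=0$ outside $[1/3,2/3]$. Choose a Borel function $a$ such that
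$a(t,\Xi_t)$ is the conditional expectation of $\bar a$ given $(t,\Xi_t)$ under
$dt\otimes\PP$. Then $\|a(t,\Xi_t)\|_p\leq K_p\delta$ for almost all $t$, and
\eqref{FP1} becomes
\begin{equation}\label{FP2}
\E f(\Xi_t)=f(0)+\int_0^t
\E\big([\mathcal Af+a(s,\cdot)f_\theta](\Xi_s)\big)\,ds .
\end{equation}

\step{5) Conclusion in case c).} We use the superposition principle
\cite[Theorem 2.5]{T}. It applies to any weakly continuous curve
$(P_t)_{t\leq1}$ of probability measures which solves, in the weak sense, a
Fokker--Planck equation with Borel drift and diffusion coefficients that are
integrable for $P_t(dy)\,dt$. It states that the corresponding martingale
problem has a solution on the space of continuous paths whose marginal at every
time $t$ is $P_t$.

By \eqref{FP2} this applies to the laws of $\Xi_t$ and the operator
$\mathcal A+a\,\partial_\theta$. Let $(x_t,\theta_t,z_t)$ be the resulting process.
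On its probability space put
\[
a_t=a(t,x_t,\theta_t,z_t),\qquad W_t=x_t,\qquad B_t=\theta_t-\int_0^ta_s\,ds.
\]
Then $W,B,z$ are continuous local martingales starting at $0$, with
$[W]_t=[B]_t=t$, $[W,B]=0$, $d[z]=\theta^2dt$ and $d[z,W]=\theta\,dt$. So $(W,B)$
is a Brownian motion, and $z-\int\theta\,dW$ vanishes since its bracket does. This
gives \eqref{cell}. The marginal at time $1$ gives \eqref{celllaw}, and the
other marginals give the bound on $\|a_t\|_p$. Finally
$\E\int_0^1a_t\,dt=\E(\theta_1-B_1)=0$.\qed

\subsection{Proof of Theorem \ref{T1}.}\label{s53}

Take $n$ independent copies of the system of Lemma \ref{L3}, marked by a
superscript $i$. For $t=(i-1+s)\dn$ with $s\in[0,1]$, define recursively,
starting from $0$,
\begin{gather*}
(W,B,\Theta)_t=(W,B,\Theta)_{(i-1)\dn}+\sqrt{\dn}\,(W^i,B^i,\theta^i)_s,\\
X^1_t=W_t,\qquad
X^2_t=X^2_{(i-1)\dn}+\Theta_{(i-1)\dn}\big(W_t-W_{(i-1)\dn}\big)+\dn z^i_s .
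\end{gather*}
In the concatenated filtration $(W,B)$ is a Brownian motion, and \eqref{rankone}
holds with
\[
(\mu,\nu,\rho)_t=(\mu^i,\nu^i,\rho^i)_s,\qquad a_t=\dn^{-1/2}a^i_s .
\]
The left side of \eqref{law} is a fixed function of the independent triples
$(W^i_1,\theta^i_1,z^i_1)$. The right side is the same function of the
independent triples
\[
\Big(\frac{\Delta_i^nW}{\sqrt{\dn}},\ \frac{\Delta_i^nB}{\sqrt{\dn}},\
\frac1{\dn}\int_{(i-1)\dn}^{i\dn}(B_t-B_{(i-1)\dn})\,dW_t
+\frac{\sqrt\ep}{\dn}\,\Delta_i^nW'\Big).
\]
As $\ep=\delta\dn$, these have the law \eqref{celllaw}. This proves \eqref{law},
jointly with $W$ in cases a) and b).

In those two cases let $y$ be $\rho$, $\nu-1$ or $\mu$. It vanishes near the grid
points. So it is an It\^o process on $[0,1]$ with continuous coefficients, which
gives (H). Moreover $\|y_t\|_p\leq K_p\delta$, and for $s<t$,
\begin{equation}\label{holder}
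\|y_t-y_s\|_p\leq K_p\delta\min\Big(1,\frac{t-s}{\dn}\Big)^{1/2}
\leq K_p\delta\,\dn^{-\gamma}(t-s)^\gamma .
\end{equation}

In case c), split $[s,t]$ into at most two incomplete cells and
$k\leq(t-s)/\dn$ complete ones. The integral of $a$ over an incomplete cell has
$L^p$ norm at most $K_p\delta\dn^{-1/2}\min(t-s,\dn)$. The integrals over complete
cells are independent and centered, with norms at most $K_p\delta\sqrt{\dn}$. By
Burkholder's inequality their sum has norm at most $K_p\delta\sqrt{k\dn}$. Thus
\[
\Big\|\int_s^ta_u\,du\Big\|_p\leq K_p\delta\,(t-s)^{1/2}
\min\Big(1,\frac{t-s}{\dn}\Big)^{1/2}
\leq K_p\delta\,\dn^{-\gamma}(t-s)^{1/2+\gamma},
\]
which completes the proof.\qed

\subsection{Proof of Theorem \ref{T2}.}\label{s54}

We enlarge the filtration by that of $\widetilde W$ and write
$\f_i=\f_{t_i}$. All $\OP$ bounds below are uniform over
$\ca(\alpha,\beta,\eta)$, and sums over $i$ run from $0$ to $N_n-1$.

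\step{1) Notation.} By \eqref{class} and the Burkholder--Davis--Gundy
inequality, $|\sigma|_{1/2,p}\leq K$ and
\begin{equation}\label{sigexp}
\|\sigma_t-\sigma_s-v_s(\bW_t-\bW_s)\|_p\leq K(t-s)^{1/2+\gamma}.
\end{equation}
Let $M_t$ be the matrix of all $m\times m$ minors of $\sigma_t$. The
Cauchy--Binet formula gives
\[
|M_t|^2=\det(m;c_t),\qquad
\sigma_tw_1\wedge\dots\wedge\sigma_tw_m=M_t(w_1\wedge\dots\wedge w_m).
\]
The entries of $M_t$ are polynomials of degree $m$ in $\sigma_t$, and
$p\geq16m$. Hence $|M|_{1/2,16}\leq K$. Put
\[
u_i=|M_{t_i}|^2,\qquad\tI=\ell_n\sum_iu_i,\qquad
\Lambda_i=\big(1+|\sigma_{t_i}|+|v_{t_i}|+|b_{t_i}|\big)^m,
\]
so that $\E\tI\leq K$ and $\|\Lambda_i\|_{16}\leq K$.

We call a sequence of variables $E_n$ \emph{admissible} if for every $\tau>0$
there are $K_\tau$ and $n_\tau$ such that
$\PP(|E_n|>\tau\tI+K_\tau\dn^{1+\gamma})\leq\tau$ for $n\geq n_\tau$,
uniformly over the class. Finite linear combinations of admissible sequences are
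admissible. It is enough to prove that $T_n-\tI$ and $I-\tI$ are admissible.
Indeed, the second property also gives $\tI\leq2I+\OP(\dn^{1+\gamma})$, and
\eqref{upper} follows.

\step{2) No single block dominates.} We claim that
\begin{equation}\label{max}
\ell_n\max_{0\leq i\leq N_n}u_i\leq2\dn^{1/8}\tI+\OP(\dn^{13/8}).
\end{equation}
Let $k=\lceil\dn^{-1/8}\rceil$. For large $n$ and each $i\leq N_n$, choose a set
$\mathcal J_i\subset\{0,\dots,N_n-1\}$ of $k$ indices at distance at most $k$ from
$i$. Then
\[
u_i\leq\frac2k\sum_{j\in\mathcal J_i}u_j+\chi_i,\qquad
\chi_i=\frac2k\sum_{j\in\mathcal J_i}|M_{t_j}-M_{t_i}|^2 .
\]
We have $\|\chi_i\|_4\leq K\dn^{7/8}$. Hence
$\E\max_i\chi_i\leq K\dn^{7/8-1/4}$, and \eqref{max} follows.

\step{3) Two kinds of admissible errors.} First, suppose that
\begin{equation}\label{rem}
|\varrho_i|\leq\sqrt{u_i}\,\varrho'_i+\varrho''_i,\qquad
\|\varrho'_i\|_2\leq K\dn^{1/2+\gamma},\qquad
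\|\varrho''_i\|_1\leq K\dn^{1+\gamma}.
\end{equation}
By the Cauchy--Schwarz inequality,
$\ell_n\sum_i|\varrho_i|\leq\tI^{1/2}\,\OP(\dn^{1/2+\gamma})+\OP(\dn^{1+\gamma})$.
So $\ell_n\sum_i\varrho_i$ is admissible.

Second, suppose that $\vartheta_i$ is $\f_{i+1}$-measurable with
\begin{equation}\label{mart}
\E(\vartheta_i\mid\f_i)=0,\qquad
\E(\vartheta_i^2\mid\f_i)\leq K(u_i^2+\dn^2\Lambda_i^4).
\end{equation}
We show that $E_n=\ell_n\sum_i\vartheta_i$ is admissible. Let
$\langle E\rangle_n=\ell_n^2\sum_i\E(\vartheta_i^2\mid\f_i)$. By \eqref{max},
\[
\langle E\rangle_n\leq K\tI\,\ell_n\max_iu_i+\OP(\dn^3)
\leq\OP(1)\,\big(\dn^{1/8}\tI^2+\dn^3\big).
\]
Given $\tau$, choose $K'$ so that the event
\[
\Omega_n=\big\{\langle E\rangle_n\leq K'(\dn^{1/8}\tI^2+\dn^3),\ \tI\leq K'\big\}
\]
has probability at least $1-\tau/2$ for large $n$. Split $\Omega_n$ according to
whether $\tI\dn^{-3/2}\leq1$ or $2^{j-1}<\tI\dn^{-3/2}\leq2^j$, where
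$1\leq j\leq j_n=O(\log n)$. On each piece we use the inequality
$\PP(|E_n|>x,\langle E\rangle_n\leq y)\leq y/x^2$, which follows by stopping the
martingale. For any $C>0$ this gives
\[
\PP\big(\Omega_n\cap\{|E_n|>\tau\tI+C\dn^{3/2}\}\big)\leq
\frac{2K'}{C^2}+\sum_{j\geq1}\frac{K'}{(\tau2^{j-1}+C)^2}
+\frac{4K'j_n\dn^{1/8}}{\tau^2}.
\]
The right side is below $\tau/2$ for $C$ and $n$ large. As $\gamma\leq1/2$, the
sequence $E_n$ is admissible.

\step{4) The statistic.} Fix $i$ and $\kappa$, let $h=\kappa\dn$, and let
$\mathcal I_j=[t_i+(j-1)h,t_i+jh]$. Denote by $w_j$ and $\widetilde w_j$ the
increments of $\bW$ and $\widetilde W$ over $\mathcal I_j$, divided by $\sqrt h$.
The $j$th factor of $\omega_i^\kappa$ equals $x_j+\sqrt h\,x'_j+x''_j$, where
\[
x_j=\sigma_{t_i}w_j,\qquad
x'_j=b_{t_i}+\widetilde\sigma\widetilde w_j
+\frac1h\int_{\mathcal I_j}v_{t_i}(\bW_s-\bW_{t_i})\,d\bW_s .
\]
By \eqref{class} and \eqref{sigexp}, $\|x''_j\|_p\leq K\dn^{1/2+\gamma}$.
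Multilinearity, H\"older's inequality and $\dn\leq\dn^{1/2+\gamma}$ give
\begin{equation}\label{wedge}
\omega_i^\kappa=\omega+\sqrt h\,\omega'+\omega'',\qquad
\|\omega''\|_{16}\leq K\dn^{1/2+\gamma},
\end{equation}
with
\[
\omega=M_{t_i}(w_1\wedge\dots\wedge w_m),\qquad
\omega'=\sum_{j=1}^mx_1\wedge\dots\wedge x'_j\wedge\dots\wedge x_m .
\]
We have $|\omega|\leq\sqrt{u_i}\,|w_1|\cdots|w_m|$ and
$\E(|\omega'|^4\mid\f_i)\leq K\Lambda_i^4$. Therefore
$|\omega_i^\kappa|^2-|\omega+\sqrt h\,\omega'|^2$ satisfies \eqref{rem}, and
$|\omega+\sqrt h\,\omega'|^2$ minus its $\f_i$-conditional mean satisfies
\eqref{mart}.

We compute that mean. The coordinates of $w_1\wedge\dots\wedge w_m$ are
orthogonal in $L^2$ with second moment $m!$, so
$\E(|\omega|^2\mid\f_i)=m!\,u_i$. Changing the sign of $\bW-\bW_{t_i}$ after
$t_i$ changes the sign of every $x_j$ and preserves every $x'_j$. The scalar
product $\langle\omega,\omega'\rangle$ has degree $2m-1$ in the $x_j$, so its
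conditional mean is $0$. Finally, by Brownian scaling,
$\Gamma_i=\E(|\omega'|^2\mid\f_i)$ does not depend on $\kappa$. Hence
\[
S^{n,\kappa}-m!\,\tI-\kappa\dn\,\ell_n\sum_i\Gamma_i
\]
is admissible for $\kappa=1,2$. The last term cancels in $2S^{n,1}-S^{n,2}$, so
$T_n-\tI$ is admissible.

\step{5) The Riemann sum.} By Taylor's formula and \eqref{sigexp}, for
$t\in[t_i,t_{i+1}]$,
\[
M_t=M_{t_i}+M'_i(\bW_t-\bW_{t_i})+M''_{i,t},\qquad
|M'_i|\leq K\Lambda_i,\qquad\|M''_{i,t}\|_{16}\leq K\dn^{1/2+\gamma},
\]
where $M'_i$ is an $\f_i$-measurable linear map. For a function $y$ let
\[
\mathcal T_i(y)=\frac1{\ell_n}\int_{t_i}^{t_{i+1}}y(t)\,dt
-\frac{y(t_i)+y(t_{i+1})}2
\]
be the error of the trapezoidal rule, and let
$y_i(t)=|M_{t_i}+M'_i(\bW_t-\bW_{t_i})|^2$. The function
$t\mapsto\E(y_i(t)\mid\f_i)$ is affine, so $\mathcal T_i(y_i)$ satisfies
\eqref{mart}. The difference $\mathcal T_i(|M|^2)-\mathcal T_i(y_i)$ satisfies
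\eqref{rem}. Now
\[
I-\tI=\ell_n\sum_i\mathcal T_i(|M|^2)+\frac{\ell_n}2\,(u_{N_n}-u_0)
+\int_{t_{N_n}}^1|M_t|^2dt .
\]
The first term is admissible by Step 3. The last one is at most
$2\ell_nu_{N_n}+\OP(\dn^2)$. So the last two terms are admissible by \eqref{max},
and the theorem is proved.\qed

\subsection{Proof of Theorem \ref{T3}.}\label{s55}

Let $\tau\leq1/2$, and reject when $T_n>K_\tau\dn^{1+\gamma}$. Outside the event
in \eqref{upper}, this test accepts if $I=0$ and rejects if
$I\geq5K_\tau\dn^{1+\gamma}$. Its risk at that separation is at most $2\tau$ for
$n\geq n_\tau$. This proves the second assertion.

For the first, take $\delta=\delta_0\dn^\gamma$ and $\ep=\delta\dn$. Let $X$ be
given by case a), b) or c) of Theorem \ref{T1}, according to whether $\gamma$
equals $\alpha$, $\beta$ or $\eta$. Append to both $X$ and $Y^\ep$ first $r-1$
independent Brownian coordinates, and then $d-r-1$ zero coordinates. Multiply
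both processes by a constant $\lambda>0$. At most $r+2\leq q$ Brownian motions
are involved.

By Theorem \ref{T1}, the norms in \eqref{class} are at most $\lambda K$ for both
processes, and the two coefficients which are not used are constant. We fix
$\lambda=L/K$. In both processes the $r$th eigenvalue is at least $\lambda^2$.
The first has $I=0$, and the second has
$I=\lambda^{2m}\delta_0\dn^{1+\gamma}$. Their observations have the same law, so
the two error probabilities of any test add up to $1$. The claim follows with
$c_0=\lambda^{2m}\delta_0$.\qed

\subsection{Proof of Proposition \ref{P1}.}\label{s56}

\noindent\textbf{a)} Since $\Theta$ is a martingale,
\[
\E\big(x_{i+1}(x_{i+1}y_i-y_{i+1}x_i)\mid\f_{i\dn}\big)
=\dn\,(y_i-\Theta_{i\dn}x_i).
\]
As $[\Theta,W]=0$, integration by parts gives
\[
y_i-\Theta_{i\dn}x_i=\sqrt\ep\,\Delta_i^nW'
-\int_{(i-1)\dn}^{i\dn}(W_t-W_{(i-1)\dn})\,\nu_t\,dB_t .
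\]
Given $\f_{(i-1)\dn}$, this variable has covariance $0$ with $x_i$ and
covariance $\ep\dn$ with $y_i$. Hence
$\E(\zeta_i\mid\f_{(i-1)\dn})=\ep\,x_{i-1}^2/\dn$, and so
$\E(\zeta_i\mid\f_{(i-2)\dn})=\ep$.

The variable $\zeta_i$ is unchanged if $y_j$ is replaced by
$y_j-\Theta_{(i-2)\dn}x_j$ for $j=i-1,i,i+1$. These new variables have $L^8$ norm
at most $K(\dn+\sqrt{\ep\dn})$. By H\"older's inequality,
$\|\zeta_i\|_2\leq K(\dn+\ep)$. The variables $\zeta_{3j-1}-\ep$ are martingale
differences, and a) follows.

\step{b)} The divergence can only increase if we also observe the path of $W$
and the values $B_{i\dn}$. After rescaling we then have $n$ independent cells.
In each of them we compare, given $W$, the law
$\mathcal N(0,C^0_1+\delta e_2e_2^*)$ with $\mathcal N(0,C^0_1)$, where
$\delta=\ep/\dn$. With $x=\delta\,e_2^*(C^0_1)^{-1}e_2$, the conditional
divergence is $(x-\log(1+x))/2\leq x^2/4$. By Lemma \ref{L2} the total is at most
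$Kn\delta^2=K\ep^2\dn^{-3}$.\qed

\subsection{Proof of Theorem \ref{T4} and Corollary \ref{C1}.}\label{s57}

\noindent\textbf{Proof of Theorem \ref{T4}.} We use the classical gliding hump
method. All null processes are built from one Brownian motion $(W,B)$, with
$\mu=a=0$. To \emph{modify a cell with parameter $\delta$} means to define
$(\nu,\rho)$ on that cell by case a) of Lemma \ref{L3}, applied to the rescaled
increments of $(W,B)$ as in Subsection \ref{s53}.

\step{1)} We construct processes $X^{(k)}\in\xa_{\rm H}$, integers
$n_1<n_2<\dots$ and times $0=s_1<s_2<\dots<1$ such that $X^{(k)}$ has
$(\nu,\rho)=(1,0)$ on $[s_{k+1},1]$. We start with $X^{(0)}=Y^0$.

Suppose that $X^{(k-1)}$ and $s_k$ are given. Choose a smooth function
$g_k\not\equiv0$ with compact support in $(s_k,1)$ and
$g_k^2\leq2^{-k}\delta_0$. For large $n$, every cell that meets this support lies
in $(s_k,1-\dn)$. Let $X^{(k),n}$ be obtained from $X^{(k-1)}$ by modifying each
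such cell with the parameter
\[
\delta_i=\dn^{\alpha-1}\int_{(i-1)\dn}^{i\dn}g_k(t)^2\,dt
\leq2^{-k}\delta_0\dn^\alpha .
\]
Then $X^{(k),n}\in\xa_{\rm H}$. As in \eqref{holder}, the change in $(\nu,\rho)$
has norm $|\cdot|_{\alpha,p}$ at most $K_p2^{-k}$.

The process $X^{(k),n}$ and the alternative $(X^{(k-1)})^{n,g_k}$ of
\eqref{local} coincide up to the first grid point which is at least $s_k$. From
there on they are built from independent cells. In the $i$th cell the alternative
has an additional Gaussian increment of variance $\delta_i\dn^2$. By the argument
of Subsection \ref{s53},
\begin{equation}\label{same}
X^{(k),n}\text{ and }(X^{(k-1)})^{n,g_k}\text{ have the same law on }
[0,s_k]\cup\{i\dn:0\leq i\leq n\}.
\end{equation}

\step{2)} For a process $X$ write $O_k(X)=((X_t)_{t\leq s_k},X_1)$. Given $W$ and
$(B_t)_{t\leq s_k}$, the only random entry of $O_k(X^{(k-1)})$ is the second
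coordinate at time $1$. It is Gaussian with variance
$\int_{s_k}^1(W_1-W_t)^2dt>0$. Passing to $(X^{(k-1)})^{n,g_k}$ adds to this entry
an independent centered Gaussian variable whose variance tends to $0$. By
dominated convergence and \eqref{same}, the law of $O_k(X^{(k),n})$ converges in
total variation to that of $O_k(X^{(k-1)})$.

Using \eqref{same} again and the hypothesis on $\varphi_n$, we can therefore
choose $n_k>n_{k-1}$ such that $X^{(k)}=X^{(k),n_k}$ satisfies
\begin{equation}\label{choice}
\E\,\varphi_{n_k}(X^{(k)})\geq\pi-\frac1k,\qquad
d_{\rm TV}\big(O_k(X^{(k)}),O_k(X^{(k-1)})\big)\leq2^{-k}.
\end{equation}
We put $s_{k+1}=1-1/n_k$, which completes the induction.

\step{3)} The successive changes of $(\nu,\rho)$ have disjoint supports, and
their norms $|\cdot|_{\alpha,p}$ are summable for every $p$. Let $X$ be the process
with all changes made. Its coefficients are continuous on $[0,1)$, and also at
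$1$ by Kolmogorov's criterion. So $X\in\xa_\alpha$, and $X^{(l)}_t\to X_t$ in
$L^2$ for all $t$.

For $l>k$, every point of the grid of mesh $1/n_k$ belongs to
$[0,s_l]\cup\{1\}$. By \eqref{choice}, the laws of $X^{(l)}$ and $X^{(k)}$ on
that grid are at distance at most $2^{-k}$. The total variation distance is lower
semicontinuous for weak convergence, so the same holds for $X$ and $X^{(k)}$. Thus
$\E\,\varphi_{n_k}(X)\geq\pi-1/k-2^{-k}$ for every $k$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C1}.} By Theorem \ref{T4} it suffices to
show that \eqref{JPtest} has probability tending to $1$ under each sequence
$X^{n,g}$. Such a sequence lies in $\ca(1/2,1/2,1/2)$ for an $L$ which does not
depend on $n$, and it has $\det c_t=\dn^{1+\alpha}g(t)^2$. Since $\alpha<1/2$,
Theorem \ref{T2} gives
\[
\dn^{-1-\alpha}\,T_n\ \stackrel{\PP}{\longrightarrow}\ \int_0^1g(t)^2dt>0 .
\]

Since $\alpha>0$, the terms $\omega$ and $\omega''$ in \eqref{wedge} are
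$o(\sqrt{\dn})$ in $L^4$, uniformly in $i$. Hence
$\|\omega_i^\kappa\|_4\leq K\sqrt{\dn}$. The variables $|\omega'|^2-\Gamma_i$ are
martingale differences bounded in $L^2$, so also
\[
\frac{S^{n,\kappa}}{\kappa\dn}=\ell_n\sum_i\Gamma_i+o_{\PP}(1),\qquad
\ell_n\sum_i\Gamma_i=\OP(1).
\]
Here $\omega'=x'_1\wedge x_2+x_1\wedge x'_2$. Let $\widetilde\lambda>0$ be the
smallest eigenvalue of $\widetilde\sigma\widetilde\sigma^*$. The variance of
$\omega'$ with respect to $(\widetilde w_1,\widetilde w_2)$ alone is at least
$\widetilde\lambda(|x_1|^2+|x_2|^2)$. Therefore
$\Gamma_i\geq2\widetilde\lambda|\sigma_{t_i}|^2\geq2\widetilde\lambda$.

It follows that $S^{n,\kappa}/\dn$ and its inverse are bounded in probability,
and thus $V_n=\OP(1)$. On the other hand
$\widehat R_n-1=\log_2(1+2T_n/S^{n,2})$, and $T_n/S^{n,2}$ is of exact order
$\dn^\alpha$ in probability. Hence $(\widehat R_n-1)/\sqrt{\dn}\to\infty$ in
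probability, which proves the claim.\qed

\end{document}
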